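# Nonsmooth Isometric Immersions in Hilbert Spaces: A Rigidity Theorem and Its Sharpness on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract** Let $M$ be a connected $C^2$ submanifold of finite codimension $m$ in a Hilbert space, and assume that no nonzero normal vector has a compact shape operator. We prove that every isometric immersion of $M$ into a Hilbert space, of codimension at most $m$ and with locally uniformly continuous derivative, is the restriction of an affine isometry. In particular, rigidity holds in $C^{1,\alpha}$ for every $\alpha>0$. Then, we show that continuity of the derivative is not enough: the unit sphere of $\ell^2$ has $C^1$ isometric immersions of codimension one into arbitrarily thin slabs.

**Keywords** Strict differentiability · Isometric rigidity · Nash–Kuiper theorem · Convex integration · Hilbert manifolds

## 1 Introduction

Strict differentiability is the usual hypothesis under which equality constraints define a regular feasible set. Hosseini and Pouryayevali [1] used it to obtain metric regularity and Liusternik's theorem on finite dimensional Riemannian manifolds. They also studied minimization problems on Hilbert manifolds, with level sets of $C^1$ functions as their final application. Their main tool, Ekeland's variational principle, sees a manifold only through its distance. This suggests a basic question. Does the intrinsic distance of a feasible set determine the set, and how much regularity is needed for that?

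In finite dimensions this is the rigidity problem for isometric immersions. Smooth submanifolds are rigid under a rank condition on the second fundamental form, by the theorems of Beez–Killing and Allendoerfer; see [2]. On the other hand, Nash [3] and Kuiper [4] showed that there is no rigidity in class $C^1$. By the work of Borisov and of Conti, De Lellis and Székelyhidi [5], the round two-sphere is rigid in $C^{1,\alpha}$ for $\alpha>2/3$ and flexible for small $\alpha>0$. The location of the threshold is a long-standing problem; see [6], and [7, 8] for recent progress on the flexible side. For the geometry of Hilbert manifolds we refer to [9]. We know of no earlier result on this threshold in infinite dimensions.

In this paper, we locate the threshold for the infinite dimensional sphere. It lies below every Hölder class, between continuity and local uniform continuity of the derivative. These two conditions coincide in finite dimensions.

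Our first main result, Theorem 2.1, concerns connected $C^2$ submanifolds of finite codimension $m$ whose shape operators in all nonzero normal directions are noncompact. Every isometric immersion of such a manifold, of codimension at most $m$ and with locally uniformly continuous derivative, is a congruence. Neither completeness nor convexity is assumed, and the modulus of continuity is arbitrary. Consequently, such a manifold is determined by its intrinsic distance among all regular level sets of $m$ constraints of class $C^{1,\alpha}$.

Our second main result, Theorem 3.1, is an approximation theorem of Nash–Kuiper type for the unit sphere of $\ell^2$. Apply a nonexpansive $C^1$ local diffeomorphism to finitely many coordinates and keep the others. The resulting map of the sphere is a uniform limit of $C^1$ isometric immersions of codimension one. Thus strict differentiability at every point does not imply rigidity.

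The rigidity proof uses Lévy's observation that uniformly continuous functions are almost constant on spheres of large dimension [10]. This provides many circles along which an immersion cannot oscillate. We use them to control parallel translation, which is also the central object in Borisov's work, and we finish with an argument of John [11]. The flexibility proof uses Nash's iteration by stages and Gromov's convex integration [12]. Its main step is a lemma which turns the direction in which a map is folded, at an arbitrarily small cost in the metric.

Section 2 contains the rigidity theorem, its consequence for feasible sets, and some examples. Section 3 is devoted to the flexibility of the sphere.

## 2 Rigidity

All Hilbert spaces are real. We write $|\cdot|$ for the norm of a vector, $\|\cdot\|$ for the operator norm, and $B_R$ for the open ball of radius $R$ about the origin. Throughout this section, $M$ is a $C^2$ submanifold of finite codimension $m\ge1$ in an infinite dimensional Hilbert space $E$, with the induced metric.

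**Definition 2.1** A $C^1$ map $u$ from $M$ to a Hilbert space $E'$ is an *isometric immersion* iff $|du(p)v|=|v|$ for all $p\in M$ and $v\in T_pM$. Its *codimension* at $p$ is that of $du(p)(T_pM)$ in $E'$. It is *locally uniformly $C^1$* iff, in a $C^2$ chart, its derivative is uniformly continuous in operator norm on a neighborhood of each point.

Fix $p\in M$, take it as the origin, and write $E=H\oplus\mathbb R^m$ with $H=T_pM$. Near $p$, the manifold is parametrized by
$$\iota(x)=(x,g(x)),\qquad x\in B_R\subset H,$$
where $g$ is $C^2$, $g(0)=0$, $Dg(0)=0$, and $D^2g$ is bounded. The shape operator of a normal vector $\nu\in\mathbb R^m$ is given by $\langle A_\nu v,v'\rangle=\langle\nu,D^2g(0)(v,v')\rangle$.

**Definition 2.2** The manifold $M$ is *essentially curved* iff, at every point, $A_\nu$ is noncompact for every normal vector $\nu\ne0$.

For a regular level set of $C^2$ functions $h_1,\dots,h_m$, this means that no nontrivial linear combination of their Hessians is compact at a point of the set.

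For a bounded operator $A$, put
$$a_N(A):=\inf\{\|A-A'\|:\operatorname{rank}A'\le N\}.$$
Clearly $a_{N+N'}(A+A')\le a_N(A)+a_{N'}(A')$. The next remark collects the facts about spheres that we need.

**Remark 2.1** Let $V\subset H$ be finite dimensional, and let $\theta$ be uniformly distributed on its unit sphere. We denote the mean by $\mathbb E$, and the $L^2$ norm and inner product by $\|\cdot\|_2$ and $(\cdot,\cdot)_2$.

(a) As $\dim V\to\infty$, we have $\|\varphi-\mathbb E\varphi\|_2\to0$, uniformly over real functions $\varphi$ with a given modulus of continuity. This is Lévy's lemma; see [10].

(b) Every Hilbert space valued $C^1$ map $G$ satisfies the Poincaré inequality
$$\|G-\mathbb EG\|_2^2\le(\dim V-1)^{-1}\,\mathbb E\|DG(\theta)|_V\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.

(c) Approximating $A$ by operators of rank at most $N$, we get
$$\|A\theta\|_2=(\dim V)^{-1/2}\|A|_V\|_{HS}\le a_N(A)+2\|A\|(N/\dim V)^{1/2}.$$

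Now let $u$ be a locally uniformly $C^1$ isometric immersion of codimension $m'\le m$ at $p$. We may assume that $u(p)=0$, that $E'=H\oplus\mathbb R^{m'}$, and that $du(p)$ is the identity of $H$. Put $U=u\circ\iota$, and let $T$ be the $H$-component of $U$.

We decrease $R$ so that $DU$ is uniformly continuous and $\|DT-I\|\le1/2$ on $B_R$. Then $T$ is a bi-Lipschitz diffeomorphism onto an open set containing $B_{R/2}$. On this open set, define $X$ and $f$ by
$$X=\iota\circ T^{-1},\qquad u(X(y))=(y,f(y)).$$
Since $u$ is isometric,
$$DX^*DX=I+Df^*Df.\tag{1}$$
The derivatives $DX$ and $Df$ are bounded. They have a common modulus of continuity $\omega$, which we take positive and nondecreasing on $(0,\infty)$. In the next three lemmas, $C$ denotes constants depending only on these local data.

**Lemma 2.1** *For $y,y'\in B_{R/2}$ and $t\in[0,1]$,*
$$|y-y'|^2+C^{-1}\big|X((1-t)y+ty')-(1-t)X(y)-tX(y')\big|^2\le|X(y)-X(y')|^2+C|y-y'|^4.$$

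*Proof* Let $x_s=(1-s)T^{-1}(y)+sT^{-1}(y')$, $\gamma(s)=\iota(x_s)$ and $\sigma(s)=T(x_s)$. Then $X\circ\sigma=\gamma$. Moreover, $|\sigma'|\le|\gamma'|$, because $\sigma$ is a component of $u\circ\gamma$. Since $D^2g$ is bounded, $\gamma'$ differs from its mean $X(y')-X(y)$ by at most $C|y-y'|^2$. Hence
$$J:=\int_0^1|\sigma'-(y'-y)|^2=\int_0^1|\sigma'|^2-|y-y'|^2\le|X(y)-X(y')|^2-|y-y'|^2+C|y-y'|^4.$$
The point $\sigma(t)$ is within $\sqrt J$ of $(1-t)y+ty'$. Its image $\gamma(t)$ is within $C|y-y'|^2$ of $(1-t)X(y)+tX(y')$. As $X$ is Lipschitz, the assertion follows. □

Let $V\subset H$ have dimension $2n$, and let $K$ be an orthogonal operator on $V$ with $K^2=-I$. For a $C^1$ map $w$ on the unit sphere of $V$, set
$$\partial w(\theta):=\frac{d}{dt}\Big|_{t=0}w(e^{tK}\theta).$$
Fourier expansion along the circles $t\mapsto e^{tK}\theta$ gives a decomposition $w=w_0+w_1+w_+$ into frequencies of absolute value $0$, $1$, and at least $2$. It is orthogonal in $L^2$ and commutes with the skew operator $\partial$. Also,
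$$\partial w_0=0,\qquad\|\partial w_1\|_2=\|w_1\|_2,\qquad\|\partial w_+\|_2\ge2\|w_+\|_2.$$
Linear functions of $\theta$ have frequency one.

In the next two lemmas, $o(1)$ refers to $n\to\infty$ with the radius $\rho$ fixed. It is uniform in $V$, $K$ and the base points.

**Lemma 2.2** *Let $y\in B_{R/4}$, $0<\rho<R/4$ and $w(\theta)=X(y+\rho\theta)$. Then*
$$\|Df(y+\rho\theta)K\theta\|_2=o(1),\tag{2}$$
$$\|\partial w_+\|_2\le C\rho^2+o(1),\qquad\|\rho^{-1}w_1-DX(y)\theta\|_2\le C\rho+o(1).\tag{3}$$

*Proof* The function in (2) is $\rho^{-1}\partial[f(y+\rho\theta)]$, so its mean is zero. Thus (2) follows from Remark 2.1(a), applied to its finitely many components. By (1), we obtain $\|\partial w\|_2^2=\rho^2+o(1)$.

Put
$$q_\rho(\theta)=\frac{w(\theta)-w(-\theta)}{2\rho},\qquad e(\theta)=X(y+\rho\theta/2)-\tfrac14w(-\theta)-\tfrac34w(\theta).$$
Since $e^{\pi K}=-I$, the function $\rho q_\rho$ consists of the odd frequencies of $w$. Therefore
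$$\rho^2\|q_\rho\|_2^2\le\|w_1\|_2^2+\|w_+\|_2^2\le\rho^2-\tfrac34\|\partial w_+\|_2^2+o(1).$$
Lemma 2.1, for the points $y\mp\rho\theta$ and $t=3/4$, gives
$$4\rho^2+C^{-1}\|e\|_2^2\le4\rho^2\|q_\rho\|_2^2+C\rho^4.$$
Together these inequalities imply $\|\partial w_+\|_2+\|e\|_2\le C\rho^2+o(1)$.

The odd part of $e$ is $(\rho/2)(q_{\rho/2}-q_\rho)$. Hence $\|q_\rho-q_{\rho/2}\|_2\le C\rho+o(1)$. Summing over $j$ dyadic scales, with $j$ fixed, we get
$$\|q_\rho-DX(y)\theta\|_2\le C\rho+\omega(2^{-j}\rho)+o(1).$$
Since $j$ is arbitrary, the middle term can be omitted. Projection onto frequency one completes the proof. □

The following lemma is the main step. It says that the derivative of $X$ is constant modulo compact operators, in a uniform way.

**Lemma 2.3** *We have* $\displaystyle\lim_{N\to\infty}\ \sup_{y\in B_{R/4}}a_N(DX(y)-DX(0))=0$.

*Proof* For $\ell>0$, define
$$\delta(\ell):=\lim_{N\to\infty}\sup\{a_N(DX(y')-DX(y)):y,y'\in B_{R/4},\ |y-y'|\le\ell\}.$$
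Subdividing segments shows that $\delta(\ell)\le k\delta(\ell/k)$ for every integer $k\ge1$. It is therefore enough to prove that $\delta(\ell)/\ell\to0$ as $\ell\to0$.

Fix $\ell$ and $\rho$. For $y,y'$ as above and $0\le s\le\ell$, put
$$v=(y'-y)/\ell,\qquad W_s=DX(y+sv),\qquad w^s(\theta)=X(y+sv+\rho\theta),\qquad p_s=w_1^s/\rho.$$
A dot will denote differentiation in $s$. By (1) and (2),
$$(\dot w^s,\partial w^s)_2=\rho\,\mathbb E\langle v,K\theta\rangle+\rho\,\mathbb E\langle Df\,v,Df\,K\theta\rangle=o(1).$$
The function $\dot w^s$ is within $\omega(\rho)$ of the constant $W_sv$. Thus $\|\dot w_+^s\|_2\le\omega(\rho)$ and $\|\dot p_s\|_2\le\omega(\rho)/\rho$. Separating the frequencies in the last display and using (3), we find
$$|(\dot p_s,\partial p_s)_2|\le C\omega(\rho)+o(1).$$
By (3) and Remark 2.1(c),
$$\|\partial p_s-\partial p_0\|_2=\|p_s-p_0\|_2\le\delta(\ell)+C\rho+o(1).$$
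Since $(p_0,\partial p_0)_2=0$, we have $(p_\ell,\partial p_0)_2=\int_0^\ell(\dot p_s,\partial p_0)_2\,ds$. The preceding estimates and one more use of (3) now give
$$|\mathbb E\langle W_\ell\theta,W_0K\theta\rangle|\le\beta+o(1),\qquad\beta:=C\big(\rho+\ell\omega(\rho)\big)+\frac{\ell\omega(\rho)}{\rho}\,\delta(\ell).\tag{4}$$

Let $A=\frac12(W_0^*W_\ell-W_\ell^*W_0)$. Since $K$ is skew, the mean in (4) equals $\mathbb E\langle A\theta,K\theta\rangle$. Given $\eta>0$, choose $n$ so large that the error in (4) is less than $\eta$.

Suppose that $\|QAQ\|>\beta+\eta$ for every orthogonal projection $Q$ of corank less than $2n$. As $A$ is skew, we can then choose successively orthonormal vectors $e_1,e_1',\dots,e_n,e_n'$ with $\langle Ae_i,e_i'\rangle>\beta+\eta$. On their span, put $Ke_i=e_i'$ and $Ke_i'=-e_i$. Then
$$\mathbb E\langle A\theta,K\theta\rangle=\frac1n\sum_i\langle Ae_i,e_i'\rangle>\beta+\eta,$$
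contrary to (4). Hence $\|QAQ\|\le\beta+\eta$ for one such $Q$, and $a_{4n}(A)\le\beta+\eta$. Here $n$ is independent of $y,y'$.

It remains to recover $\Delta=W_\ell-W_0$ from $A$. We have
$$W_0^*\Delta=A-\tfrac12\Delta^*\Delta+\tfrac12(W_\ell^*W_\ell-W_0^*W_0).$$
By (1), the last term has rank at most $2m$. Also, $W_0W_0^*$ is the identity on $W_0(\ker Df(y))$, which has codimension at most $2m$ in $E$. Thus $\Delta-W_0(A-\frac12\Delta^*\Delta)$ has rank at most $4m$. Since $\|\Delta\|\le\omega(\ell)$, it follows that
$$\delta(\ell)\le C\beta+C\omega(\ell)\delta(\ell).$$
For small $\ell$, take $\rho=\ell\sqrt{\omega(\ell)}\le\ell$. Then
$$\delta(\ell)\le C\sqrt{\omega(\ell)}\,\big(\ell+\delta(\ell)\big),$$
so $\delta(\ell)/\ell\to0$. □

We also need an approximate form of the fact that a local isometry between open subsets of Hilbert spaces is affine; compare [11].

**Lemma 2.4** *Let $\Omega$ be a connected open subset of a Hilbert space, and let $\Psi_n:\Omega\to E$ and $\Phi_n:\Omega\to E'$ be $C^1$ maps. Assume that their derivatives are invertible, are uniformly bounded together with their inverses, and have a common modulus of continuity. Put $L_n=D\Phi_n(D\Psi_n)^{-1}$. If $L_n^*L_n\to I$ uniformly on $\Omega$, then $\|L_n(z)-L_n(z')\|\to0$ for all $z,z'\in\Omega$.*

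*Proof* Fix $z$ and put $c_n=\Psi_n(z)$. By the inverse function theorem, there is $\varepsilon>0$, independent of $n$, such that $Y_n=\Phi_n\circ\Psi_n^{-1}$ and its local inverse are defined on the $\varepsilon$-balls about $c_n$ and $Y_n(c_n)$. Both maps are $(1+o(1))$-Lipschitz on these balls.

Hence, on the $\varepsilon/2$-ball, $Y_n$ preserves distances up to $o(1)$. By polarization, the same holds for inner products of differences. So, for fixed $t\in(0,\varepsilon/4)$,
$$|Y_n(c+tv)-Y_n(c)-Y_n(c_n+tv)+Y_n(c_n)|\to0,$$
uniformly for $|c-c_n|<\varepsilon/4$ and $|v|\le1$. Divide by $t$, let $n\to\infty$, and then let $t\to0$. The common modulus of continuity gives $\|DY_n(c)-DY_n(c_n)\|\to0$ uniformly in $c$. This proves the assertion for all $z'$ near $z$, and connectedness gives the rest. □

We can now prove our first main result.

**Theorem 2.1** *Let $M$ be a connected, essentially curved $C^2$ submanifold of finite codimension $m\ge1$ in a Hilbert space $E$. Let $u:M\to E'$ be a locally uniformly $C^1$ isometric immersion of codimension at most $m$. Then $u$ is the restriction of an affine isometry of $E$ onto $E'$.*

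*Proof* We keep the local notation at $p$. The idea is to extend $u$ to an open subset of $E$ by averaging over spheres of large dimension.

Consider all limits of $D^2g(0)(e_k,e_k)$ along orthonormal sequences in $H$. If $\nu$ is orthogonal to all of them, then $\langle A_\nu e_k,e_k\rangle\to0$ for every orthonormal sequence. By the spectral theorem $A_\nu$ is compact, so $\nu=0$. We may therefore choose such limits $z_1,\dots,z_m$ forming a basis of $\mathbb R^m$.

Orthonormal sequences converge weakly to zero. Hence $z_i$ can be approximated by $D^2g(0)(e,e)$ with a unit vector $e$ orthogonal to any given finite dimensional subspace. For each $n$, we can thus choose mutually orthogonal $n$-dimensional subspaces $V_1,\dots,V_m$ such that
$$n^{-1}\operatorname{tr}\big(D^2g(0)|_{V_i}\big)\to z_i\qquad(n\to\infty).$$
Let $\theta=\theta_1+\dots+\theta_m$ be uniform on the unit sphere of $V_1\oplus\dots\oplus V_m$. For $r\in\mathbb R^m$, write $r\theta=\sum_ir_i\theta_i$. For small $R_1$ and $0<\tau<R_1/2$, define
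$$\Psi_n(x,r)=\mathbb E\,\iota(x+r\theta),\qquad\Phi_n(x,r)=\mathbb E\,U(x+r\theta)$$
on $\Omega=B_{R_1}\times(\tau,2\tau)^m$. We check the hypotheses of Lemma 2.4 for large $n$. Clearly the derivatives are uniformly bounded and have a common modulus of continuity.

The $H$-component of $\Psi_n(x,r)$ is $x$. If $\kappa$ is the oscillation of $D^2g$ on $B_{2R_1}$, then
$$\frac{\partial\Psi_n}{\partial r_i}=\mathbb E\big[(Dg(x+r\theta)-Dg(x))\theta_i\big]=\frac{r_i}{m}z_i+O(\kappa\tau)+o(1).$$
Here the mixed terms have mean zero by symmetry. Choose $R_1$, independently of $\tau$, so that $\kappa$ is sufficiently small. Then $D\Psi_n$ is invertible for large $n$, and its inverse is uniformly bounded for fixed $\tau$.

Next, let $G(x)=U(x)-x$. The $H$-component of $DX(y)-DX(0)$ is $D(T^{-1})(y)-I$, and
$$DT(x)-I=-DT(x)\big(D(T^{-1})(T(x))-I\big).$$
The other component of $DG$ has rank at most $m$. Lemma 2.3 therefore shows that $a_N(DG(x))\to0$ uniformly on $B_{R/6}$. We take $R_1\le R/18$. By Remark 2.1(b) and (c), the variance of $G(x+r\theta)$ tends to zero uniformly on a fixed neighborhood of $\overline\Omega$ of positive width.

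Its derivatives in $(x,r)$ are uniformly approximated by difference quotients, because $DG$ is uniformly continuous. So their variances also tend to zero. In other words, uniformly on $\Omega$ and for unit vectors $\zeta=(v,s)\in H\oplus\mathbb R^m$,
$$\|DU(x+r\theta)(v+s\theta)-D\Phi_n(x,r)\zeta-s\theta\|_2\to0.$$
The same holds with $\iota,\Psi_n$ in place of $U,\Phi_n$, since $Dg$ has rank at most $m$. Now $\mathbb E(s\theta)=0$, and $DU^*DU=D\iota^*D\iota$. Taking squared norms, we obtain
$$|D\Phi_n\zeta|^2-|D\Psi_n\zeta|^2\to0\quad\text{uniformly}.\tag{5}$$

Thus $D\Phi_n$ is uniformly bounded below for large $n$. Its block from $H$ to $H$ is $\mathbb E\,DT(x+r\theta)$, which is within $1/2$ of $I$. Hence $D\Phi_n$ is Fredholm of index $m-m'\ge0$. Being injective, it is invertible, and $m'=m$.

By Lemma 2.4 and (5), for $x,x'\in B_{R_1}$ and $v,v'\in H$,
$$\langle D_x\Phi_n(x,r)v,D_x\Phi_n(x',r)v'\rangle-\langle D_x\Psi_n(x,r)v,D_x\Psi_n(x',r)v'\rangle\to0.$$
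As $\tau\to0$, these partial derivatives tend to those of $U$ and $\iota$, uniformly in $n$. Consequently
$$\langle DU(x)v,DU(x')v'\rangle=\langle D\iota(x)v,D\iota(x')v'\rangle.$$
Integrating twice along a segment gives $|U(x)-U(x')|=|\iota(x)-\iota(x')|$ on $B_{R_1}$.

A distance preserving map between subsets of Hilbert spaces extends to an affine isometry on the closed affine hull. The closed affine hull of any neighborhood of $p$ in $M$ contains $H$ and $z_1,\dots,z_m$, so it equals $E$. The extension is therefore defined on $E$ and is unique. It is the identity on $H$ and maps $\mathbb R^m$ isometrically into $\mathbb R^m$, so it is onto. By uniqueness and connectedness, it does not depend on $p$. □

For feasible sets defined by Hölder smooth constraints, no differentiability of the isometry has to be assumed.

**Corollary 2.1** *Let $M$ be as in Theorem 2.1 and let $0<\alpha<1$. Let $h$ be a locally $C^{1,\alpha}$ map from an open subset of $E'$ to $\mathbb R^m$, with surjective derivative on $M'=h^{-1}(0)$. Then every bijection $u:M\to M'$ preserving the intrinsic distances extends to an affine isometry of $E$ onto $E'$.*

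*Proof* Both sets are locally $C^{1,\alpha}$ graphs. Lifting segments as in Lemma 2.1 shows that their intrinsic distances satisfy $d(p,p')^2=|p-p'|^2+O(|p-p'|^{2+2\alpha})$ locally. Hence
$$|u(p)-u(p')|^2=|p-p'|^2+O(|p-p'|^{2+2\alpha}).\tag{6}$$
By the parallelogram law, $U=u\circ\iota$ satisfies
$$|U(x+v)+U(x-v)-2U(x)|\le C|v|^{1+\alpha}.$$
So the limit $L_xv=\lim_j2^j(U(x+2^{-j}v)-U(x))$ exists, and $|U(x+v)-U(x)-L_xv|\le C|v|^{1+\alpha}$. The midpoint estimate also shows that $L_x$ is additive. As $|L_xv|\le C|v|$, it is linear. The uniform remainder bound gives $\|L_x-L_{x'}\|\le C|x-x'|^\alpha$. By (6), $u$ is a $C^{1,\alpha}$ isometric immersion.

Since $u^{-1}$ is locally Lipschitz, the closed range of $du(p)$ contains the contingent cone to $M'$ at $u(p)$. This cone is $\ker Dh(u(p))$ by Liusternik's theorem. Thus the codimension is at most $m$, and Theorem 2.1 applies. □

**Example 2.1** The unit sphere of an infinite dimensional Hilbert space $H$ is essentially curved, as are its open subsets. So is the Stiefel manifold
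$$\{(x_1,\dots,x_k)\in H^k:\langle x_i,x_j\rangle=\delta_{ij}\}.$$
Indeed, a nontrivial combination of its constraints has Hessian $\Lambda\otimes I$, where $\Lambda$ is a nonzero symmetric matrix.

**Example 2.2** The cylinder $S^2\times H\subset\mathbb R^3\oplus H$ has shape operators of rank two. For small $\alpha>0$, the noncongruent $C^{1,\alpha}$ isometric embeddings of $S^2$ in [5] give noncongruent isometric embeddings of the cylinder. So noncompactness cannot be omitted from Theorem 2.1. Nor can codimension $m+1$ be allowed, because one may bend a line of $E$ into a plane curve.

## 3 Flexibility of the Sphere

In this section, $H=\ell^2$ with its standard basis $(e_i)$, and $S$ is its unit sphere. We regard $\mathbb R^k$ as the span of $e_1,\dots,e_k$. The orthogonal projection onto it is $P_k$, and its closed unit ball is $B^k$. A $C^1$ map on $B^k$ means the restriction of a $C^1$ map on a neighborhood.

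We shall construct maps of $B^k$ that are almost isometric except in one direction, in which they may be folded. As $k$ increases, this direction will approach the normal of $S$, so the folds will not affect the tangential derivative in the limit.

For an invertible matrix $O$ and a vector $\xi\ne0$, put
$$\nu(O,\xi):=\frac{(O^*)^{-1}\xi}{|(O^*)^{-1}\xi|}.$$
This is a unit normal to $O(\xi^\perp)$. It satisfies $O^*\nu=\sigma\xi$ with $\sigma>0$.

**Definition 3.1** Let $Y:B^k\to\mathbb R^k$ be $C^1$, let $O$ be a continuous field of invertible matrices, and let $\xi$ be a continuous nowhere vanishing vector field. The triple $(Y,O,\xi)$ is *admissible* iff
$$DY=\big(I-(1-\tau)\nu\nu^*\big)O,\qquad\nu=\nu(O,\xi),\tag{7}$$
for some continuous $\tau:B^k\to[-1,1]$.

Admissibility depends only on the direction of $\xi$. It implies
$$|DYv-Ov|\le2\|O\|\,\frac{|\langle\xi,v\rangle|}{|\xi|}.\tag{8}$$

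The first lemma allows us to increase the metric $O^*O$ in the direction of the folds.

**Lemma 3.1** *If $(Y,O,\xi)$ is admissible, then there is an admissible triple $(Y,O',\xi)$ with $O'^*O'=O^*O+\xi\xi^*$ and $\|O'-O\|\le|\xi|$ pointwise.*

*Proof* Put $\sigma'=\sqrt{\sigma^2+1}$ and $O'=O+(\sigma'-\sigma)\nu\xi^*$. The two stated relations follow directly. Moreover, $O'^*\nu=\sigma'\xi$, and (7) holds with $\tau'=\tau\sigma/\sigma'$. □

The next lemma supplies the oscillations. The field $\zeta$ in it need not be a gradient.

**Lemma 3.2** *Let $\zeta:B^k\to\mathbb R^k$ and $\tau:B^k\to[-1,1]$ be continuous, and let $\varepsilon>0$. There are $C^1$ functions $\varphi,\psi$ and a continuous $\tau':B^k\to[-1,1]$ such that*
$$|\varphi|+|\psi|+|\nabla\varphi-(\tau'-\tau)\zeta|+|\nabla\psi-(1-\tau'^2)\zeta|<\varepsilon.$$

*Proof* Extend $\zeta$ and $\tau$ to $\mathbb R^k$ by the nearest point projection, and fix a small $\eta>0$. Using shifted grids, cover $B^k$ by $L=2^k$ finite families $\mathcal Q_0,\dots,\mathcal Q_{L-1}$, each consisting of disjoint open cubes. Take the cubes so small that $\zeta$ is within $\eta$ of a constant $\zeta_Q$ on each cube $Q$. Choose continuous $\chi_l:\mathbb R^k\to[0,1]$, compactly supported in the union of $\mathcal Q_l$, with $\max_l\chi_l=1$ on $B^k$.

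We construct continuous functions $\tau_l$ and $\delta_l\ge0$ with $\tau_l^2+\delta_l\le1$, starting from $\tau_0=\tau$ and $\delta_0=1-\tau^2$. Given them, set
$$\delta_{l+1}=(1-\chi_l)\delta_l,\qquad a=(\tau_l^2+\chi_l\delta_l)^{1/2}.$$
Let $q_0(y,\cdot)$ be the $1$-periodic function equal to $a$ on $[0,(1+\tau_l/a)/2)$ and to $-a$ on the rest of the period. If $a=0$, let it be zero. It depends continuously on $y$ in $L^1(0,1)$.

Convolve it with a smooth probability density supported in $[-\eta,\eta]$. The result $q(y,s)$ is jointly continuous and equals $\tau_l(y)$ where $\chi_l(y)=0$. With a bar denoting the mean in $s$, it satisfies
$$|q|\le a,\qquad\bar q=\tau_l,\qquad|\overline{q^2}-a^2|\le4\eta.$$
For large $\lambda$, put $\tau_{l+1}(y)=q(y,\lambda\langle\zeta_Q,y\rangle)$ on each $Q\in\mathcal Q_l$, and $\tau_{l+1}=\tau_l$ elsewhere. This function is continuous, and $\tau_{l+1}^2+\delta_{l+1}\le\tau_l^2+\delta_l$.

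Each of the functions $p=q-\bar q$ and $p=\overline{q^2}-q^2$ has mean zero in $s$ and compact support in the cubes. Mollify $p$ in $y$ to obtain $\tilde p$ with the same properties and $|\tilde p-p|\le\eta$. On $Q$, consider
$$y\mapsto\lambda^{-1}\int_0^{\lambda\langle\zeta_Q,y\rangle}\tilde p(y,s)\,ds,$$
and extend it by zero outside the cubes. For large $\lambda$, this gives $C^1$ functions $\varphi_l,\psi_l$, bounded by $\eta$, such that
$$|\nabla\varphi_l-(\tau_{l+1}-\tau_l)\zeta|\le C\eta,\qquad|\nabla\psi_l-(\tau_l^2+\delta_l-\tau_{l+1}^2-\delta_{l+1})\zeta|\le C\eta.$$
Here $C$ depends only on $\max|\zeta|$. Both sums over $l$ telescope, and $\delta_L=0$ on $B^k$. So $\varphi=\sum\varphi_l$, $\psi=\sum\psi_l$ and $\tau'=\tau_L$ have the required property when $\eta$ is small. □

We now turn the direction of the folds. The point is that a small turn produces only a quadratic error.

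**Lemma 3.3** *Let $(Y,O,\xi)$ be admissible. Let $\xi'$ be a continuous field such that the segment $[\xi(y),\xi'(y)]$ never contains $0$. For every $\eta>0$, there is an admissible triple $(Y',O',\xi')$ such that, pointwise,*
$$|Y'-Y|\le\eta,\qquad\|O'^*O'-O^*O\|\le\eta,$$
$$\|O'-O\|\le2\|O\|^2\|O^{-1}\|\,\frac{|\xi'-\xi|}{\operatorname{dist}(0,[\xi,\xi'])}+\eta.$$

*Proof* Let $\nu$ and $\nu'=\nu+v$ be unit vectors, and let $|\tau|\le1$. The matrix
$$Q=\exp\big(-(1-\tau)(v\nu^*-\nu v^*)\big)$$
is orthogonal, and $\|Q-I\|\le2|v|$. Expanding to first order and using $\langle v,\nu\rangle=-|v|^2/2$, we obtain
$$\Big\|Q\big(I-(1-\tau)\nu'\nu'^*\big)-\big(I-(1-\tau)\nu\nu^*-(1-\tau^2)v\nu^*\big)\Big\|\le C|v|^2.\tag{9}$$

For a large integer $N$, put $\nu_i=\nu(O,\xi+\frac iN(\xi'-\xi))$ and $v_i=\nu_{i+1}-\nu_i$. Then
$$|v_i|\le\frac{\|O\|\,\|O^{-1}\|\,|\xi'-\xi|}{N\operatorname{dist}(0,[\xi,\xi'])}.\tag{10}$$
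In the rest of the proof, constants are independent of $N$ and $i$. Start with $Y_0=Y$, $R_0=I$, and the function $\tau_0$ from (7). We construct $C^1$ maps $Y_i$, continuous orthogonal matrices $R_i$ and continuous $\tau_i:B^k\to[-1,1]$ such that
$$\big\|DY_i-R_i\big(I-(1-\tau_i)\nu_i\nu_i^*\big)O\big\|\le Ci/N^2.\tag{11}$$

Given these, first choose smooth fields $b_i,c_i$ within $N^{-2}$ of $R_i\nu_i$ and $R_iv_i$. Then apply Lemma 3.2 to $O^*\nu_i$ and $\tau_i$, obtaining $\varphi,\psi,\tau_{i+1}$, and put
$$Y_{i+1}=Y_i+\varphi b_i-\psi c_i.$$
If the tolerance in Lemma 3.2 is small enough, then $|Y_{i+1}-Y_i|\le N^{-2}$, and $DY_{i+1}-DY_i$ is within $CN^{-2}$ of
$$R_i\big((\tau_{i+1}-\tau_i)\nu_i\nu_i^*-(1-\tau_{i+1}^2)v_i\nu_i^*\big)O.$$
Let $Q_i$ be the matrix in (9) for $\nu_i,v_i,\tau_{i+1}$, and set $R_{i+1}=R_iQ_i$. By (9) and (10), the error in (11) increases by at most $CN^{-2}$. This completes the induction.

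Put $Y'=Y_N$, $\tilde O=R_NO$ and $\tilde\nu=R_N\nu_N=\nu(\tilde O,\xi')$. Then
$$|Y'-Y|\le1/N,\qquad\tilde O^*\tilde O=O^*O,\qquad\|\tilde O-O\|\le2\|O\|\sum_i|v_i|.$$
By (11), the triple $(Y',\tilde O,\xi')$ satisfies (7) up to an error $C/N$.

It remains to remove this error. Write $\tilde O^*\tilde\nu=\sigma\xi'$. The matrices $\tilde O$ lie in a compact set of invertible matrices independent of $N$, and $DY'$ is within $C/N$ of $\tilde O$ on $\xi'^\perp$. For large $N$, the hyperplane $DY'(\xi'^\perp)$ therefore has a continuous unit normal $\nu'$ within $C/N$ of $\tilde\nu$. We have $(DY')^*\nu'=a\xi'$, where $|a-\tau_N\sigma|\le C/N$. Define
$$\sigma'=\max\{\sigma,|a|\},\qquad O'=DY'+(\sigma'-a)\nu'\xi'^*.$$
Then $\|O'-\tilde O\|\le C/N$ and $O'^*\nu'=\sigma'\xi'$. Moreover, (7) holds exactly, with $\tau'=a/\sigma'$. In view of (10), all assertions follow for large $N$. □

The obvious approximations $P_kx$ of the normal at $x$ may form a path of infinite length. The following lemma replaces them.

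**Lemma 3.4** *There are continuous fields $\xi_k:B^k\to\mathbb R^k$ with $|\xi_k|\le2$ and $\langle\xi_k,e_k\rangle=2^{-k}$ such that, for every $x\in S$, we have $\xi_k(P_kx)\to x$ and*
$$\sum_{j\ge k}|\xi_{j+1}(P_{j+1}x)-\xi_j(P_jx)|\le3\varrho_k(x),\qquad\varrho_k(x):=|x-P_{k-1}x|^{1/2}+2^{-k}.$$

*Proof* For $|x|\le1$, put $r_i=(1-|P_ix|^2)^{1/2}$, with $r_0=1$, and define
$$c_x(t)=\sum_{i\ge1}x_i\max\{1-t/r_{i-1},0\}\,e_i,\qquad0\le t\le1.$$
Terms with $r_{i-1}=0$ are taken to be zero. Each term is continuous in $(x,t)$, since $|x_i|\le r_{i-1}$. At $t=r_{k-1}$, the terms with $i\ge k$ vanish. Hence
$$\xi_k=c_x(r_{k-1})+2^{-k}e_k$$
is a continuous function of $P_kx$, with the stated bound and last coordinate.

Let $x\in S$. Then $r_i=|x-P_ix|\to0$, and $c_x(t)\to x$ as $t\to0$. For $0<t<1$, let $j$ be the first index with $r_j\le t$. Away from the break points of $c_x$,
$$|c_x'(t)|^2=\sum_{i\le j}\Big(1-\frac{r_i^2}{r_{i-1}^2}\Big)\le1+\sum_{i<j}2\log\frac{r_{i-1}}{r_i}\le1+2\log\frac1t\le\frac2t.$$
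So the length of $c_x$ on $[0,r]$ is at most $3\sqrt r$. The terms $2^{-j}e_j$ contribute at most $3\cdot2^{-k}$. □

We are ready for our second main result.

**Theorem 3.1** *Let $F:B^d\to\mathbb R^d$ be $C^1$, with $DF(y)$ invertible and $\|DF(y)\|\le1$ for all $y$. For every $\varepsilon>0$, there is a $C^1$ isometric immersion $u:S\to\ell^2$ of codimension one such that*
$$|u(x)-F(P_dx)-(x-P_dx)|<\varepsilon\qquad\text{for all }x\in S.$$

*Proof* Put $\alpha_k=4^{-k}(k+1)^{-3}$. For each $k>d$, we construct an admissible triple $(Y_k,O_k,\xi_k)$ on $B^k$ and a number $0<\mu_k\le\alpha_k$ such that
$$I-O_k^*O_k=\mu_k\xi_k\xi_k^*+Z_k,\qquad0<Z_k\le\mu_k\alpha_kI.\tag{12}$$
Here $\xi_k$ is given by Lemma 3.4, and $Z_k$ is a continuous field of symmetric matrices. We write $u_k(x)=Y_k(P_kx)+x-P_kx$.

For $k=d+1$, start with $Y(y,t)=\lambda(F(y),t)$ and $O=DY$, where $\lambda<1$ is close to $1$. These form an admissible triple with any direction field, with $\tau=1$. Choose $\mu_k$ so small that
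$$Z=I-O^*O-\mu_k(\xi_k\xi_k^*+\tfrac12\alpha_kI)>0.$$
Then $Z=\sum_{i=1}^k\zeta_i\zeta_i^*$, where $\zeta_i=Z^{1/2}e_i$.

Since $k\ge2$, any two nowhere vanishing fields on $B^k$ are homotopic through such fields. Subdividing the homotopy, we can pass from one to the other by finitely many applications of Lemma 3.3. We turn the direction to each $\zeta_i$ in succession, apply Lemma 3.1 there, and finally turn it to $\xi_k$. With sufficiently small tolerances, (12) holds, and $u_k$ is within $\varepsilon/2$ of the prescribed map.

Suppose now that the triple with index $k$ is given. Extend it to $B^{k+1}$ by
$$Y(y,t)=(Y_k(y),\lambda t),\qquad O=O_k\oplus\lambda,$$
where $0<\lambda<1$, $1-\lambda^2\le\mu_k\alpha_k$ and $1-\lambda<\varepsilon2^{-k-2}$. The triple $(Y,O,\xi_k)$ is admissible. Choose $\mu_{k+1}\le\alpha_{k+1}$ so small that
$$Z=\big(Z_k\oplus(1-\lambda^2)\big)-\mu_{k+1}(\xi_{k+1}\xi_{k+1}^*+\tfrac12\alpha_{k+1}I)>0.$$
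For $1\le i\le k+1$, put
$$v_i=\Big(\frac{k+1}{\mu_k}\Big)^{1/2}Z^{1/2}e_i,\qquad\zeta_{i,\pm}=\Big(\frac{\mu_k}{2(k+1)}\Big)^{1/2}(\xi_k\pm v_i).$$
Then
$$\sum_{i,\pm}\zeta_{i,\pm}\zeta_{i,\pm}^*=\mu_k\xi_k\xi_k^*+Z,\qquad|v_i|\le\frac{2^{-k}}{k+1}<|\xi_k|.$$

Using Lemma 3.3, turn the direction to each field $\xi_k\pm v_i$ in succession. At each of them, apply Lemma 3.1 with $\zeta_{i,\pm}$. Then return to $\xi_k$ and turn to $\xi_{k+1}$. None of the segments used contains zero. For the last segment, this follows from $\xi_k\in\mathbb R^k\setminus\{0\}$ and $\langle\xi_{k+1},e_{k+1}\rangle>0$.

The resulting matrix $I-O_{k+1}^*O_{k+1}$ is as close as we wish to $\mu_{k+1}(\xi_{k+1}\xi_{k+1}^*+\frac12\alpha_{k+1}I)$. We choose the tolerances so that their sum is at most $2^{-k}$, so that (12) holds for $k+1$, and so that
$$|u_{k+1}-u_k|<\varepsilon2^{-k-1}\quad\text{on }S.$$
We may also ensure that all intermediate matrices satisfy $\frac12I\le O^*O\le2I$, because $0\le I-O_k^*O_k\le5\alpha_kI$.

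The maps $u_k$ converge uniformly on $S$ to a map $u$ within $\varepsilon$ of the prescribed one. We examine its derivative. From now on, we evaluate the fields at $P_kx$ and extend $O_k$ to $H$ by the identity. The letter $C$ denotes absolute constants.

Suppose that $\varrho_k(x)\le1/12$ and $j\ge k$. By Lemma 3.4, $|\xi_j-x|\le3\varrho_k(x)\le1/4$. Hence all segments used at $x$ in passing from $j$ to $j+1$ stay at distance at least $1/2$ from zero. Their total length is at most $C2^{-j}+|\xi_{j+1}-\xi_j|$. Also, $\sum|\zeta_{i,\pm}|\le C2^{-j}$. Lemmas 3.1 and 3.3 give
$$\|O_{j+1}(x)-O_j(x)\|\le C\big(2^{-j}+|\xi_{j+1}-\xi_j|\big).$$
Summing, and using (8), we obtain for $j\ge k$
$$\|O_j(x)-O_k(x)\|\le C\varrho_k(x),\qquad\big\|du_j(x)-O_k(x)|_{x^\perp}\big\|\le C\varrho_k(x).\tag{13}$$

The functions $\varrho_k$ are continuous and tend to zero at every point of $S$. Thus $O_\infty(x)=\lim_kO_k(x)$ exists in operator norm, and (13) shows that it is continuous in $x$. By (12), it is an isometry. It is onto, being a limit of invertible operators with uniformly bounded inverses.

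Fix $x_0\in S$ and $0<\eta<1/12$. Choose $k$ and a small spherical cap about $x_0$ on which $\varrho_k<\eta$ and $\|O_k(x)-O_k(x_0)\|<\eta$. Integrating (13) along arcs, we see that $x\mapsto u_j(x)-O_\infty(x_0)x$ is $C\eta$-Lipschitz on this cap for all $j\ge k$. The same is then true for $u$.

Hence $u$ is strictly differentiable at $x_0$, with $du(x_0)=O_\infty(x_0)|_{x_0^\perp}$. So $u$ is a $C^1$ isometric immersion of codimension one. □

Combining the two theorems, we obtain the threshold for the sphere.

**Corollary 3.1** *Every locally uniformly $C^1$ isometric immersion $S\to\ell^2$ of codimension one is the restriction of an affine isometry of $\ell^2$ onto itself. On the other hand, for every $\varepsilon>0$, there is a $C^1$ isometric immersion $S\to\ell^2$ of codimension one whose image lies in the slab $\{|x_1|<\varepsilon\}$.*

*Proof* The first assertion follows from Theorem 2.1 and Example 2.1. For the second, assume $\varepsilon<1$ and apply Theorem 3.1 with $d=1$, $F(t)=\varepsilon t/2$ and tolerance $\varepsilon/2$. □

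## 4 Conclusions

A connected, essentially curved $C^2$ submanifold of finite codimension is rigid among locally uniformly $C^1$ isometric immersions of no larger codimension. Its intrinsic distance therefore determines it among regular level sets of the same number of $C^{1,\alpha}$ constraints. For the unit sphere of $\ell^2$, the uniformity cannot be omitted, so its critical Hölder exponent is zero.

We have proved flexibility only for the sphere. The immersions obtained are local embeddings, and we do not claim that they are injective. Our results do not determine the critical exponent in any finite dimension.
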